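# POOLED NASH REJECTION SAMPLING: LINEAR CONVERGENCE FROM FINITE SAMPLES AT THE OPTIMAL ACCEPTANCE RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nash learning from human feedback (NLHF) seeks the equilibrium of a preference game with a KL penalty of strength $\tau$. Nash Rejection Sampling (Nash-RS) approaches this equilibrium at the rate $(1+\tau^2)^{-t}$, provided that every update is computed exactly. We prove linear last-iterate convergence for an algorithm that uses only reference draws and one-bit comparisons. After a warm-up, everything it returns from round $t$ onward is jointly within total variation $2^{-t}+\varepsilon$ of independent samples from the equilibrium. Its batch size is polylogarithmic in $1/\varepsilon$ and does not depend on the response space. If $C$ bounds the density of the equilibrium with respect to the reference policy, a long run costs $(1+o(1))C$ draws per response. This is the cost of rejection sampling with a *known* density, and it is optimal, including the constant. By contrast, producing a single response in isolation can require $\Omega(C\tau^{-2}\log(1/\varepsilon))$ draws. The main observation is that constant-sum preferences allow responses to judge one another and still remain independent.

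## 1 INTRODUCTION

Human preferences over language-model responses need not be transitive. NLHF (Munos et al., 2024) therefore treats alignment as a two-player game and targets its KL-regularized equilibrium $\pi_\star$.

Anonymous (2027) eliminate the second player, whose best response is a Gibbs tilt of the reference policy, and draw that opponent by rejection sampling. Their main result, Theorem 2.3, shows that mirror ascent on the reduced objective contracts $\mathrm{KL}(\pi_\star\|\pi_t)$ by $(1+\tau^2)^{-1}$ per step, whatever the size of the response space. The theorem assumes exact expectations over all responses. With unbiased stochastic gradients, their guarantee falls to $O(1/t)$. Moreover, even with exact scores, their sampler accepts at most a fraction $e^{-1/(2\tau)}$ of its proposals at the equilibrium.

We ask whether linear convergence can survive finite sampling, and how many generated responses must be thrown away to achieve it. The difficulty is that scoring one response takes many opponents. Fresh opponents for every response are expensive. Shared opponents are cheap, but ordinarily they correlate the outputs.

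Our algorithm keeps a pool in which every response is both a candidate and an opponent. A response is discarded at a rate that depends linearly on its record against the pool. Since preferences are constant-sum, the correlation created when $y$ judges $z$ cancels the one created when $z$ judges $y$. The finite pool then follows a deterministic policy-space iteration, up to an exponentially small error. A second-order correction to the incoming responses makes $\pi_\star$ the fixed point of that iteration.

**Contributions.**

- We prove dimension-free linear last-iterate convergence without exact expectations. The contraction factor is $1/2$ for every $\tau$, and the guarantee covers the joint law of the output stream (Theorem 2.2).
- We attain the optimal acceptance rate, including its constant, on every instance (Corollary 2.3 and Theorem 4.1(a)).
- For $\tau\le1$ and an acceptance rate within a fixed factor of optimal, we use $\widetilde O(C\tau^{-2}+\tau^{-4})$ comparisons per response. The first term is necessary up to logarithms (Theorem 4.1(b)).
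- We show that sharing draws is essential. Giving each response its own budget costs a factor $\Omega(\tau^{-2}\log(1/\varepsilon))$ more in the worst case (Theorem 4.2).

### 1.1 Related Work

With exact payoff vectors, extragradient methods solve regularized games in $\widetilde O(\tau^{-1}\log(1/\varepsilon))$ steps (Cen et al., 2021; Zhou et al., 2025). Koriyama & Liang (2026) give rates that adapt to the preference structure. Karmarkar et al. (2026) solve unregularized games with $\widetilde O(\varepsilon^{-2/3})$ exact matrix-vector products. With sampled feedback, the guarantees of Zhou et al. (2025) and Tiapkin et al. (2025) need polynomially many samples in $1/\varepsilon$. Hosseini et al. (2026) solve the game restricted to a set of reference draws at inference time. We use such a restricted game as a warm start. Brandl & Brandt (2024) approximate the unregularized equilibrium with an urn process.

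Rejection sampling from unbiased estimates underlies exact diffusion simulation (Beskos et al., 2006), Bernoulli races (Dughmi et al., 2017), and high-accuracy sampling with stochastic gradients (Chen et al., 2026). Our log-density depends on the unknown target itself, and we can afford almost no extra draws per output.

Two older ideas shape the proof. Lemma 3.1 is in the tradition of Poisson departure theorems, product-form networks, and Poisson solutions of master equations (Burke, 1956; Gardiner & Chaturvedi, 1977; Gelenbe, 1991; Anderson et al., 2020). Lemma 3.2 adapts Stefanski's (1989) use of imaginary noise to cancel nonlinear bias.

## 2 POOL DYNAMICS AND LINEAR CONVERGENCE

**Preliminaries.** Fix a prompt, a finite response space $\mathcal Y$, and a full-support reference policy $\mu=\pi_{\rm ref}$. Put

$$\beta=1/\tau,\qquad L=1+\beta^2,\qquad A(y,z)=\mathcal P(y\succ z)-\tfrac12 .$$

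The matrix $A$ is skew-symmetric, with entries in $[-\frac12,\frac12]$. Products and functions of vectors act coordinatewise, and $\langle p,f\rangle=\sum_yp(y)f(y)$. The regularized equilibrium is the unique policy satisfying

$$\pi_\star=\mu e^{u_\star},\qquad u_\star=\beta A\pi_\star-\lambda_\star$$

for a scalar $\lambda_\star$. Write $\|f\|_\star^2=\langle\pi_\star,f^2\rangle$. The *coverage* is $C_\star=\max_y\pi_\star(y)/\mu(y)$. Our algorithm is given a bound $C\ge C_\star$, and $C=e^\beta$ is always valid.

Let $\pi^{\rm G}\propto\mu e^{\beta A\pi}$ be the Gibbs opponent. The reduced objective $F$ of Anonymous (2027) satisfies their identity (B.7),

$$F(\pi_\star)-F(\pi)=\mathrm{KL}(\pi\|\pi_\star)+\mathrm{KL}(\pi_\star\|\pi^{\rm G}).\tag{2.1}$$

The regularized exploitability of $\pi$ is $\tau$ times this gap.

A *draw* returns an independent response from $\mu$. A *comparison* of two draws $y,z$ returns an independent outcome in $\{\pm\frac12\}$ with mean $A(y,z)$. The algorithm has no other access to the game.

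Throughout, $K$ and $c$ are positive absolute constants that may change from line to line. We write $\mathrm{Poi}(h)$ for a random multiset whose multiplicities are independent Poisson variables with means $h(y)$.

### 2.1 Pool Dynamics

Given an approximation $s$ of $u_\star$, define

$$q\propto\mu e^s,\qquad B(y,z)=\beta A(y,z)-s(y)+s(z),\qquad g(x)=x+\log(1-x).$$

The matrix $B$ is again skew-symmetric. Starting from a full-support policy $\rho_0=\pi_0$, round $t\ge1$ of our policy-space iteration is

$$\nu_t\propto q\,e^{g(B\pi_{t-1})},\qquad \dot\rho_r=\nu_t-\rho_r+\rho_r\,(B\rho_r)\quad(t-1\le r\le t),\qquad \pi_t=\int_{t-1}^t\rho_r\,dr.\tag{2.2}$$

The policies $\nu_t$, $\rho_r$ and $\pi_t$ describe the responses that enter the pool, occupy it, and are collected from it.

**Proposition 2.1 (Contraction).** *There is an absolute $c_0>0$ with the following property. Suppose that*

$$\|s-u_\star\|_\infty\le\sigma\le c_0/\sqrt L,\qquad \|\pi_0/\pi_\star-1\|_\star\le\delta,\qquad 0<\delta\le\sigma/\sqrt L.$$

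*Then (2.2) is well defined, $\max|B|\le2\sqrt L$, and for all $r$ and $t$,*

$$\|B\rho_r\|_\infty\le4\sigma,\qquad \|\pi_t/\pi_\star-1\|_\star\le2^{1-t}\delta .$$

### 2.2 Linear Convergence

Section 3 implements (2.2) with finitely many samples. This gives our main result.

**Theorem 2.2 (Linear last-iterate convergence from finite samples).** *There is an absolute $K_1$ with the following property. Let $\tau>0$, $C\ge C_\star$, $T\ge1$, and $\eta,\varepsilon\in(0,\frac1{100}]$. Choose an integer $\ell\ge K_1\log\frac{CLT}{\eta\varepsilon}$, and set*

$$m=\lceil L^2(\ell/\eta)^6\rceil,\qquad k=\lfloor(1-3\eta)m\rfloor,\qquad n_0=\lceil CL^2\ell^2m\rceil .$$

*Algorithm 1, followed by $T$ rounds of Algorithm 2, returns batches $\mathbf Y_1,\dots,\mathbf Y_T$ of $k$ responses each. For every $1\le t\le T$,*

$$\mathrm{TV}\Big(\mathrm{Law}(\mathbf Y_t,\dots,\mathbf Y_T),\ \pi_\star^{\otimes k(T-t+1)}\Big)\le2^{-t}+\varepsilon.\tag{2.3}$$

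*No draw is returned twice. The entire run uses at most*

$$(1+K\eta)\,C\,kT+Kn_0\ \text{ draws}\qquad\text{and}\qquad K(CL\ell^2+m)\,kT+Kn_0^2\ \text{ comparisons}.\tag{2.4}$$

The batch size depends only polylogarithmically on the error floor $\varepsilon$. Taking $\varepsilon\le2^{-T}$ gives the bound $2^{1-t}$ throughout the run.

**Corollary 2.3.**

*(a) Let $\bar\pi_t$ be the law of the first response of $\mathbf Y_t$, replaced with probability $\varepsilon$ by a fresh draw. Then*

$$\mathrm{KL}(\pi_\star\|\bar\pi_t)+F(\pi_\star)-F(\bar\pi_t)\le K(\ell+\beta)(2^{-t}+\varepsilon).$$

*(b) One can return $R$ responses whose joint law is within total variation $2\varepsilon$ of $\pi_\star^{\otimes R}$, using at most*

$$(1+K\eta)\,CR+KCL^4\eta^{-6}\log^8\frac{CLR}{\eta\varepsilon}$$

*draws. For a fixed game and $C=C_\star$, letting $\eta\to0$ slowly as $R\to\infty$ gives $(1+o(1))C_\star R$ draws, even with $\varepsilon=\exp(-R^{1/9})$.*

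Part (a) controls the two quantities in Theorem 2.3 of Anonymous (2027), for the law of a response that is actually generated. The proofs are in Appendix A.

## 3 POOLED NASH REJECTION SAMPLING

The algorithms treat every draw as a separate item. Each pair is compared at most once, when first needed, and the stored outcome takes the place of $A(y,z)$. An item has payoff zero against itself. Define

$$n=\eta m/\ell,\qquad m'=\lceil(1+\eta)m\rceil,\qquad n'=\lceil\eta m\rceil,\qquad \sigma=2\sqrt{L\ell/n}.$$

These choices give

$$\sigma\sqrt L\le\eta/\ell^2,\qquad m\sigma^4/\eta\le16\eta^3/\ell^2.\tag{3.1}$$

The state consists of a *pool* of about $m$ responses and $\ell$ *panels* of about $n$ responses each.

**Algorithm 1: Warm-up**

1. Make $n_0$ draws, with empirical distribution $\mu'$, and compare all pairs. Compute the regularized equilibrium $\pi'$ for the reference $\mu'$. Set $\lambda'=\log\langle\mu',e^{\beta A\pi'}\rangle$ and $u'=\beta A\pi'-\lambda'$.
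2. Sample $z_1,\dots,z_{\lceil n\rceil}$ independently from $\pi'$. Let $s(y)$ be the average of $\beta A(y,z_i)-\lambda'$. Let $s^\circ(y)$ be the same average over the first $\lceil L\ell^2\rceil$ indices.
3. Give the pool a Poisson number of responses with mean $m$. Independently, give each panel a Poisson number with mean $n$. Obtain these responses from fresh draws, each accepted with probability $\min\{1,e^{u'(y)}/((1+\eta)C)\}$.

The subroutine PROPOSE repeatedly draws $y\sim\mu$ and $U\sim\mathrm{Unif}[0,1]$ until both

$$U\le2e^{s^\circ(y)}/C\qquad\text{and}\qquad U\le e^{s(y)}/((1+\eta)C)$$

hold, and then returns $y$. The second test is evaluated only if the cheaper first test passes.

We also need complex weights. Let $W=2e^{i\vartheta}$, where the angle $\vartheta$ has density proportional to $1+\cos\vartheta$ on the circle. Then

$$\mathbb EW=1,\qquad \mathbb EW^j=0\quad(j\ge2).\tag{3.2}$$

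**Algorithm 2: One round**

1. *Admission.* Run the following trial with each panel in turn, stopping at the first success.
   - Call PROPOSE to obtain $Y_1,\dots,Y_{m'}$ and $Y'_1,\dots,Y'_{n'}$.
   - Give each panel member $z$ an independent weight $W_z$. Evaluate $\hat x(y)=n^{-1}\sum_zW_zB(y,z)$ at the proposed responses. The trial fails if some value has modulus above $1/2$.
   - Otherwise compute
   $$\Lambda=\exp\Big(\sum_{j\le m'}g(\hat x(Y_j))-\frac{m'}{n'}\sum_{j\le n'}g(\hat x(Y'_j))\Big).$$
   Admit the whole list $(Y_j)$ with probability $(1-\eta)\operatorname{Re}\Lambda$, clipped to $[0,1]$.
2. *Competition.* Sample a Poisson variable $Z$ with mean $m$. During one unit of time, $Y_1,\dots,Y_Z$ enter the pool at independent uniform times. When the pool has count vector $X$, each member $y$ leaves it in one of two ways. It is *collected* at rate $1-\eta$, and *discarded* at rate $\eta-(BX)(y)/m$, clipped to $[0,2\eta]$.
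3. *Output.* Empty the panels. Independently assign each collected response to a panel, choosing each panel with probability $n/((1-\eta)m)$, or leave it unassigned. Return $k$ uniformly chosen unassigned responses in random order.

The run aborts if all trials of a round fail, if $Z>m'$, if fewer than $k$ responses are unassigned, or if a budget in (2.4) would be exceeded. It then fills the remaining batches with arbitrary draws not yet returned.

The next lemma explains why responses can be reused as opponents.

**Lemma 3.1 (Competition preserves independence).** *Let $B$ be skew-symmetric with $\max|B|\le b$, where $b\ge1$. Let $\nu$ and $\rho_0$ be full-support policies. Suppose that the solution of $\dot\rho=\nu-\rho+\rho\,(B\rho)$ satisfies $\|B\rho_r\|_\infty\le\eta/2$ on $[0,1]$. Run the competition from $\mathrm{Poi}(m\rho_0)$, with independent Poisson arrivals of intensity $m\nu$. Then the final pool and the collected multiset are jointly within total variation $Kmb\,e^{-cm\eta^2/b^2}$ of*

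$$\mathrm{Poi}(m\rho_1)\otimes\mathrm{Poi}\Big((1-\eta)m\int_0^1\rho_r\,dr\Big).$$

In steady state, competition reweights the incoming law by $1/(1-x)$, where $x=B\rho$. The KL penalty calls for $e^x$. The missing factor is $e^{g(x)}=1-x^2/2+O(x^3)$. It is so close to one that a single accept-or-reject decision can apply it to a whole list.

Call a quantity *negligible* if it is at most $K(CLT\ell/\eta)^Ke^{-c\ell}$, with constants that do not depend on $K_1$. We choose $K_1$ last. It makes $\ell$ large and the sum of all negligible errors at most $\varepsilon$.

**Lemma 3.2 (Admission).** *Suppose that $|\mathcal Y|\le\lceil e^\ell\rceil$, that the entries of $B$ are observed exactly, and that $\max|B|\le2\sqrt L$. Suppose also that PROPOSE samples from $q$ and that the panel is $\mathrm{Poi}(n\pi)$, for a policy with $\|B\pi\|_\infty\le4\sigma$. Then a trial succeeds with probability at least $1-3\eta$. Given success, the admitted list is within negligible total variation of $\nu^{\otimes m'}$, where $\nu\propto qe^{g(B\pi)}$.*

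Both lemmas are proved in Appendix B.

## 4 COMPARISON WITH OTHER ALGORITHMS

### 4.1 Convergence Guarantees

Table 1: Guarantees for the regularized equilibrium when $\tau\le1$.

| Method | Access | Guarantee |
|---|---|---|
| Nash-RS, Theorem 2.3 | Exact expectations | KL contracts by $(1+\tau^2)^{-1}$ |
| Extragradient | Exact expectations | KL contracts by $1-c\tau$ |
| Nash-RS, Proposition B.3 | Unbiased gradient vectors | Expected KL is $O(1/t)$ |
| Zhou et al. (2025), with noise | Noisy payoff vectors | Linear, to a floor proportional to the noise variance |
| **Theorem 2.2** | **Draws and one-bit comparisons** | **Joint TV at most $2^{-t}+\varepsilon$, with batches polylogarithmic in $1/\varepsilon$** |

The rows use different oracles. Our contraction factor is independent of $\tau$ because the warm-up and the batch size absorb that dependence. The other methods maintain an explicit policy, whereas ours generates responses. Some such distinction is unavoidable. Already for $A=0$ and two responses, writing down $\pi_\star$ from draws means estimating the bias of a coin, which takes polynomially many draws in $1/\varepsilon$.

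### 4.2 Optimality

A *comparison sampler* observes only comparisons among its draws and returns each draw at most once. Our algorithm is of this kind.

**Theorem 4.1 (Cost per response).** *Suppose that a comparison sampler uses at most $N$ draws and $Q$ comparisons. Suppose that it returns $R$ responses within total variation $\varepsilon\le1/4$ of $\pi_\star^{\otimes R}$.*

*(a) On every game, $N\ge R\max_y(\pi_\star(y)-\varepsilon)/\mu(y)$. As $\varepsilon\to0$, this is $(1-o(1))C_\star R$.*

*(b) If $16\le C\le e^{\beta/4}$, there is a game with $C_\star\le C$ on which $Q\ge cRC/(\tau\log C)^2$.*

The next bound applies even to samplers that know $\mathcal P$, see their draws, and may return any response.

**Theorem 4.2 (Cost of an isolated response).** *There is an absolute $K_2$ with the following property. Let $K_2\le C\le e^{\beta/4}$ and $\varepsilon\le\tau^{K_2}$. Suppose that a sampler accesses $\mu$ through at most $N$ draws. If its output is within total variation $\varepsilon$ of $\pi_\star$ on every game with $C_\star\le C$, then*

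$$N\ge cC\tau^{-2}\log(1/\varepsilon).$$

Thus an additive start-up cost is necessary in Corollary 2.3(b). Repeating a fixed-budget sampler for single responses would pay this cost every time. The proofs are in Appendix C.

## 5 CONCLUSION

Linear last-iterate convergence to the regularized equilibrium does not require exact expectations. Over a long run, it also requires asymptotically no more generations than rejection sampling with the equilibrium density given in advance.

The result is theoretical. The warm-up is a large polynomial and is paid once per prompt, so the optimal rate appears only when many responses are needed. We do not analyze neural training. We also leave open whether the $\tau^{-4}$ comparisons per response can be avoided.

## A PROOFS FOR SECTION 2

### A.1 Proof of Proposition 2.1

The oscillation of $u_\star$ is at most $\beta$, so $\max|B|\le\frac32\beta+2\sigma\le2\sqrt L$. Hence, for every policy $\rho$,

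$$\|B(\rho-\pi_\star)\|_\infty\le2\sqrt L\,\|\rho/\pi_\star-1\|_\star.\tag{A.1}$$

The vector $x_\star=B\pi_\star$ differs from $u_\star-s$ by a constant, and $\langle\pi_\star,x_\star\rangle=0$ by skew-symmetry. Therefore $\|x_\star\|_\infty\le2\sigma$ and $\pi_\star\propto qe^{x_\star}$. It follows that the normalization of $qe^{g(x_\star)}$ is

$$\nu_\star=\pi_\star(1-x_\star).$$

We prove by induction over rounds that $v_r=\rho_r/\pi_\star-1$ satisfies $\|v_r\|_\star\le2^{-r}\delta$. Both conclusions then follow from (A.1) and averaging.

At the start of round $t$, the induction hypothesis gives $\|B\pi_{t-1}\|_\infty\le4\sigma$. Thus $\nu_t$ is well defined. The differential equation preserves positivity. It also preserves unit mass, because $\langle\rho,B\rho\rangle=0$.

We have $|g'(x)|=|x/(1-x)|\le8\sigma$ for $|x|\le4\sigma$. By (A.1),

$$\|\log(\nu_t/\nu_\star)\|_\infty\le32\sigma\sqrt L\,\|\pi_{t-1}/\pi_\star-1\|_\star .$$

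For small $c_0$, the vector $d_t=(\nu_t-\nu_\star)/\pi_\star$ therefore satisfies

$$\|d_t\|_\infty\le\tfrac1{40}\,2^{2-t}\delta\le\tfrac1{10}\,2^{-r}\delta\qquad(t-1\le r\le t).$$

Substitution in (2.2) gives

$$\dot v=d_t-v+B(\pi_\star v)+v\,(B\rho).$$

Take the inner product with $\pi_\star v$. The third term vanishes by skew-symmetry. At any time when $\|v_r\|_\star=2^{-r}\delta$, we have $\|B\rho_r\|_\infty\le4\sigma\le0.1$, and so

$$\frac d{dr}\|v_r\|_\star\le\|d_t\|_\infty-0.9\|v_r\|_\star\le-0.8\cdot2^{-r}\delta .$$

Since $0.8>\log2$, the norm cannot cross the barrier $2^{-r}\delta$. □

### A.2 Stability of the equilibrium

**Lemma A.1.** *Let $\mu'$ be a distribution on a finite set, and let $A'$ be skew-symmetric with $\max|A'|\le\frac12$. Write its equilibrium as $\pi'=\mu'e^{u'}$, where $u'=\beta A'\pi'-\lambda'$ is defined on the whole set. Suppose that $p=\mu'e^u$ satisfies, for some scalar $\lambda$ and some $\zeta\le\frac12$,*

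$$|\langle p,1\rangle-1|\le\zeta,\qquad \|\beta A'p-\lambda-u\|_\infty\le\beta\zeta .$$

*Then $\|u'-u\|_\infty\le5L\zeta$.*

*Proof.* Put $\hat p=p/\langle p,1\rangle$, so that $\|\hat p-p\|_1\le\zeta$. Then

$$u'-u=\beta A'(\pi'-\hat p)+d+a,$$

where $a$ is a constant and $\|d\|_\infty\le\frac32\beta\zeta$. Pinsker's inequality in both directions, followed by skew-symmetry, gives

$$\|\pi'-\hat p\|_1^2\le\langle\pi'-\hat p,\,u'-u\rangle=\langle\pi'-\hat p,\,d\rangle .$$

Thus $\|\pi'-\hat p\|_1\le\frac32\beta\zeta$, and consequently $\|u'-u-a\|_\infty\le\frac32L\zeta$. Finally, $\langle p,e^{u'-u}\rangle=1$ forces $|a|\le\frac32L\zeta+2\zeta$. □

### A.3 Proof of Theorem 2.2

Put $M=\lceil e^\ell\rceil$. Steps 1–3 treat a *small instance*: one with $|\mathcal Y|\le M$, coverage at most $(1+\eta/4)C$, and comparisons that return the entries of $A$ exactly. Step 4 reduces the general case to this one. We ignore the budget caps until Step 3.

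**Step 1: The warm-up.** Let $p=\mu'e^{u_\star}$. Each of $\langle p,1\rangle$ and $(Ap)(y)$ is an average of $n_0$ independent terms, with absolute value and second moment at most $2C$. Their means are $1$ and $(A\pi_\star)(y)$.

Bernstein's inequality and a union bound verify the hypotheses of Lemma A.1 with $\zeta=K\sqrt{C\ell/n_0}$, outside an event of negligible probability. Hence

$$\|u'-u_\star\|_\infty\le K/\sqrt{\ell m}.\tag{A.2}$$

The pilot game need not be solved exactly. An $\ell_1$ error of $1/(Lm)$ in $\pi'$ changes $u'$ by at most $1/m$, and the Nash-RS update reaches this accuracy in polynomially many operations.

By Hoeffding's inequality, $|s(y)-u'(y)|>\sigma/2$ has probability at most $2e^{-2\ell}$ for each $y$. The same argument applies to $s^\circ$ with threshold $\ell^{-1/2}$. Outside a further negligible event,

$$\|s-u_\star\|_\infty\le\sigma,\qquad \|s^\circ-u_\star\|_\infty\le\tfrac14.$$

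Condition on an outcome of steps 1–2 of Algorithm 1 that satisfies these bounds. By (3.1), both $e^s$ and $e^{u'}$ are at most $(1+\eta)C$. The second test in PROPOSE implies the first. Thus PROPOSE samples exactly from $q$. Each draw is accepted with probability at least $1/((1+2\eta)C)$, and passes the first test with probability at most $3/C$.

The initial pool and panels are sampled from $\pi_0\propto\mu e^{u'}$. For large $\ell$, (A.2) and (3.1) show that Proposition 2.1 applies with $\delta=1/(2\sqrt m)$.

**Step 2: The rounds.** We claim that after round $t$, up to negligible total variation, the following objects are independent:

- the pool, with law $\mathrm{Poi}(m\rho_t)$;
- the $\ell$ panels, each with law $\mathrm{Poi}(n\pi_t)$;
- the batches $\mathbf Y_j$ for $j\le t$, with laws $\pi_j^{\otimes k}$;
- the trial counts of these rounds, each geometric with success probability at least $1-3\eta$.

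This holds exactly for $t=0$. Total variation errors add over rounds, so it suffices to start round $t$ from the stated product law.

Its trials use independent panels and fresh draws. They are therefore independent and identically distributed, and independent of the pool, the earlier batches, and the earlier trial counts. By Lemma 3.2, all $\ell$ trials fail with probability at most $(3\eta)^\ell$. Given a success, the admitted list is independent of the trial count and is negligibly far from $\nu_t^{\otimes m'}$.

Since $\Pr(Z>m')\le e^{-c\eta^2m}$, the arrivals may be replaced by a Poisson process of intensity $m\nu_t$. Lemma 3.1 applies with $b=2\sqrt L$, and its error is negligible.

Poisson splitting now gives independent panels and an unassigned multiset with law $\mathrm{Poi}((1-2\eta)m\pi_t)$. This multiset has at least $k$ members except with probability $e^{-c\eta^2m}$. Given its size, its members in random order are independent samples from $\pi_t$. The claim follows.

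KL divergence is at most $\chi^2$ divergence, so Proposition 2.1 yields

$$\sum_{j\ge t}k\,\mathrm{KL}(\pi_j\|\pi_\star)\le\sum_{j\ge t}k\,4^{1-j}\delta^2\le\tfrac43\,4^{-t}.$$

Pinsker's inequality bounds the distance in (2.3) by $2^{-t}$ plus a negligible term.

**Step 3: The budgets.** A geometric count $G$ with success probability at least $1-3\eta$ satisfies $\mathbb Ee^{G-1}\le e^{K\eta}$. Thus there are at most $(1+K\eta)T+\ell$ trials, except with negligible probability.

Chernoff bounds and a union bound also give the following, except with negligible probability:

- Each trial uses at most $(1+3\eta)C(m'+n')\le(1+K\eta)Ck$ draws.
- At most $Km$ of these draws pass the first test of PROPOSE.
- Each panel has at most $2n$ members, and each round starts with at most $2m$ pool members.
- Step 3 of Algorithm 1 uses at most $KCm\le n_0$ draws.

On these events, a trial makes at most $Km(CL\ell^2+n)$ comparisons. A competition makes at most $Km^2$, and the warm-up makes at most $Kn_0^2$. The extra $\ell$ trials are absorbed by the terms $Kn_0$ and $Kn_0^2$. With suitable constants in (2.4), the caps therefore cause an abort with negligible probability.

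**Step 4: Arbitrary response spaces and noisy comparisons.** The following population is used only in the analysis. Draw $x_1,\dots,x_M$ independently from $\mu$ and compare every pair once. This gives a skew-symmetric matrix $\widetilde A$ on $\{1,\dots,M\}$. Let $\widetilde\pi$ be its equilibrium for the uniform reference.

Run the algorithm on this game, and replace each returned index $i$ by $x_i$. Let $N$ be the draw budget. A sequence of $N$ uniform indices contains a repetition with probability at most $N^2/M$, which is negligible. Given a sequence without repetitions, the responses and comparisons have exactly their law in the real run.

It remains to compare $\widetilde\pi$ with $\pi_\star$. Put $R=kT$ and $p(i)=e^{u_\star(x_i)}/M$. Condition on arbitrary values of $x_1,\dots,x_R$. Given also $x_i$, the terms of

$$(\widetilde Ap)(i)=\frac1M\sum_j\widetilde A(i,j)\,e^{u_\star(x_j)}$$

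are independent and bounded by $C/2$. All but at most $R+1$ of them have mean $(A\pi_\star)(x_i)$. The sum $\langle p,1\rangle$ is treated in the same way.

By Hoeffding's inequality, the hypotheses of Lemma A.1 hold with $u(i)=u_\star(x_i)$ and

$$\zeta=CM^{-1/4}+C(R+1)/M,$$

except with conditional probability $\zeta'=2(M+1)e^{-2\sqrt M}$. Both $\zeta$ and $\zeta'$ are negligible. On the good event,

$$e^{-5L\zeta}p\le\widetilde\pi\le e^{5L\zeta}p.$$

In particular, the auxiliary game is a small instance, and Steps 1–3 apply to it.

Finally, sample $R$ indices independently from $\widetilde\pi$ and map them to responses. Counting only distinct indices and using exchangeability, any tuple $(y_1,\dots,y_R)$ has unconditional probability at least

$$\frac{M(M-1)\cdots(M-R+1)}{M^R}\,(1-\zeta')\,e^{-5LR\zeta}\prod_{j\le R}\pi_\star(y_j).$$

The prefactor differs negligibly from one. Hence this law, and each of its marginals, is negligibly far from the corresponding power of $\pi_\star$. Summing the errors and choosing $K_1$ proves (2.3). □

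### A.4 Proof of Corollary 2.3

(a) For numbers $a\ge a'>0$, we have $a\log(a/a')\le(a-a')(1+\log(a/a'))$. Summing over the coordinates where $p\ge p'$ gives

$$\mathrm{KL}(p\|p')\le\mathrm{TV}(p,p')\,\big(1+\log\max(p/p')\big).$$

Let $d=\mathrm{TV}(\bar\pi_t,\pi_\star)\le2^{-t}+2\varepsilon$. The mixing step ensures that $\pi_\star/\bar\pi_t\le C/\varepsilon$. The response is one of at most $N+1$ draws, so

$$\bar\pi_t\le(N+1)\mu\le(N+1)e^\beta\pi_\star.$$

Also,

$$\mathrm{KL}(\pi_\star\|\bar\pi_t^{\rm G})\le2\beta\|A(\bar\pi_t-\pi_\star)\|_\infty\le2\beta d.$$

The result follows from (2.1) and $\log(N+1)\le K\ell$.

(b) Put $t_0=\lceil\log_2(1/\varepsilon)\rceil$ and $\ell=\lceil K_1\log\frac{CL(t_0+R)}{\eta\varepsilon}\rceil$. Run $T=t_0+\lceil R/k\rceil$ rounds, and keep the first $R$ responses after round $t_0$. The unused outputs account for at most $KCk(t_0+1)\le Kn_0$ draws in (2.4), and $n_0\le KCL^4\ell^8\eta^{-6}$. □

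## B PROOFS FOR SECTION 3

### B.1 Proof of Lemma 3.1

Let $X$ and $H$ count the pool and the collected responses, and write $|X|=\langle X,1\rangle$. Define

$$h_r=(1-\eta)m\int_0^r\rho_{r'}\,dr',\qquad P_r=\mathrm{Poi}(m\rho_r)\otimes\mathrm{Poi}(h_r).$$

We first show that $P_r$ solves the forward equation with the *unclipped* discard rate. This is an algebraic identity, so the rate may be negative for now. Since $B(y,y)=0$, adding a copy of $y$ to $X$ does not change $(BX)(y)$.

For $r>0$, divide the net probability flow into $(X,H)$ by $P_r(X,H)$. Arrivals contribute

$$\langle X,\nu/\rho\rangle-m.$$

Collections contribute

$$\langle H,\dot h/h\rangle-(1-\eta)|X|.$$

Discards contribute

$$\langle m\rho-X,\ \eta-BX/m\rangle=\eta(m-|X|)+\langle X,B\rho\rangle.\tag{B.1}$$

In (B.1) we used $\langle X,BX\rangle=0$ and $\langle\rho,BX\rangle=-\langle X,B\rho\rangle$. The three contributions sum to

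$$\langle X,\dot\rho/\rho\rangle+\langle H,\dot h/h\rangle-(1-\eta)m.$$

This equals $\partial_r\log P_r(X,H)$, because $\rho_r$ has unit mass.

Now let $\mathcal L$ be the true generator, with clipped rates. The identity just proved gives

$$\|\partial_rP_r-P_r\mathcal L\|_1\le2\,\mathbb E_{P_r}\sum_yX(y)\Big(\frac{|(BX)(y)|}m-\eta\Big)_+=2m\sum_y\rho_r(y)\,\mathbb E_{P_r}\Big(\frac{|(BX)(y)|}m-\eta\Big)_+.$$

The equality holds because $X(y)$ and $(BX)(y)$ are independent under $P_r$. Bernstein's inequality for Poisson sums gives

$$P_r\Big(\Big|\frac{(BX)(y)}m-(B\rho_r)(y)\Big|>a\Big)\le2\exp\Big(-\frac{ma^2}{2b^2+ab}\Big).$$

Integrating over $a\ge\eta/2$ bounds $\|\partial_rP_r-P_r\mathcal L\|_1$ by $Kmb\,e^{-cm\eta^2/b^2}$.

The true chain is nonexplosive. Its total jump rate is at most $m+2|X|$, which is integrable under $P_r$. Duhamel's formula therefore applies. Since the Markov semigroup contracts $\ell_1$, the law at time one differs from $P_1$ by at most $\int_0^1\|\partial_rP_r-P_r\mathcal L\|_1\,dr$. □

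### B.2 Proof of Lemma 3.2

**A bounded version of the estimate.** Put $x=B\pi$. Give the panel members independent uniform times $r_z\in[0,1]$, and define

$$\xi_r=(1-r)x+\frac1n\sum_{r_z\le r}W_zB(\cdot,z).$$

Then $\xi_0=x$ and $\xi_1=\hat x$. Each coordinate of $\xi_r-x$ is a compensated compound Poisson process. Its jumps are at most $4\sqrt L/n\le\sigma$, and its variance is at most $16L/n=4\sigma^2/\ell$.

Stop the process when $\|\xi_r-x\|_\infty$ first reaches $K'\sigma$, or at time one, and call the stopped value $\tilde x$. Take $K'$ to be a large absolute constant. The maximal Bernstein inequality, applied to real and imaginary parts with a union bound over $\mathcal Y$, shows that $\Pr(\tilde x\ne\hat x)$ is negligible. Moreover, $\|\tilde x\|_\infty\le K\sigma\le\frac12$ always.

**Unbiasedness.** Let $f$ be holomorphic on $\{\xi\in\mathbb C^{\mathcal Y}:\|\xi\|_\infty<1\}$. Before stopping, the Taylor series of $w\mapsto f(\xi+wB(\cdot,z)/n)$ converges uniformly for $|w|\le2$. By (3.2), only its linear term survives in the expected increment. The generator of $\xi_r$ applied to $f$ is thus

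$$n\sum_z\pi(z)\,\mathbb E_W\big[f(\xi+WB(\cdot,z)/n)-f(\xi)\big]-Df(\xi)[x]=Df(\xi)[B\pi-x]=0.$$

Optional stopping gives $\mathbb Ef(\tilde x)=f(x)$.

Let $\widetilde\Lambda$ be $\Lambda$ computed from $\tilde x$. The lists $Y$ and $Y'$ are independent of each other and of $\tilde x$. Apply the last identity with both lists fixed, and then average over $Y'$. This gives

$$\mathbb E[\widetilde\Lambda\mid Y]=\kappa\prod_{j\le m'}e^{g(x(Y_j))},\tag{B.2}$$

where $\kappa>0$ does not depend on $Y$.

**Removing the clipping.** Given $\tilde x$, the exponent in $\widetilde\Lambda$ is a sum of independent terms and has mean zero. We have $|g(\tilde x(y))|\le K\sigma^2$ for all $y$. By Hoeffding's lemma and (3.1), the real and imaginary parts of the exponent are sub-Gaussian, with variance proxy

$$K\sigma^4\Big(m'+\frac{m'^2}{n'}\Big)\le\frac{Km\sigma^4}\eta\le\frac{K\eta^3}{\ell^2}.$$

Hence $\mathbb E|\widetilde\Lambda|^2\le K$, and $|\widetilde\Lambda-1|\le\eta$ except with probability $4e^{-c\ell^2}$. When $|\widetilde\Lambda-1|\le\eta$, the number $(1-\eta)\operatorname{Re}\widetilde\Lambda$ lies in $[1-2\eta,1]$. The trial therefore succeeds with probability at least $1-3\eta$.

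By Cauchy–Schwarz, the expected absolute change caused by clipping is negligible. By (B.2), the sub-probability law of the admitted list is thus negligibly far, in $\ell_1$, from a multiple of $\nu^{\otimes m'}$. Dividing by the success probability completes the proof. □

## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 4.1

(a) The expected number of outputs equal to $y$ is at least $R(\pi_\star(y)-\varepsilon)$. It is also at most $N\mu(y)$, since no draw is returned twice.

(b) Take two responses, good and bad, with

$$\mu(\text{good})=\frac1{C+1},\qquad A(\text{good},\text{bad})=\Delta=\tau\log C\le\tfrac14.$$

The equilibrium is uniform, so $C_\star=(C+1)/2\le C$.

Let $a_i$ and $b_i$ be the probabilities that draw $i$ is returned, given that it is good and bad respectively. At least $R/4$ outputs are good in expectation, and at most $R$ are bad. Hence $\sum_ia_i\ge(C+1)R/4$ and $\sum_ib_i\le(C+1)R/C$. For $C\ge16$, this gives

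$$\sum_i(a_i/2-b_i)\ge CR/16.$$

Let $Q_i$ count the comparisons involving draw $i$. With the other draws fixed, changing draw $i$ affects only these comparisons. Each has KL divergence at most $K\Delta^2$ between the two cases. The chain rule, data processing, and the Hellinger lower bound on KL give

$$a_i/2-b_i\le(\sqrt{a_i}-\sqrt{b_i})^2\le K\Delta^2\,\mathbb E[Q_i\mid i\text{ is bad}]\le2K\Delta^2\,\mathbb EQ_i.$$

Sum over $i$ and use $\sum_iQ_i\le2Q$. □

### C.2 Proof of Theorem 4.2

We construct an analytic family of equilibria that is non-real at a point where the reference is real. The assumptions force $\tau$ to be small when $K_2$ is large. Set

$$\alpha=3\arctan1,\qquad \delta=4\alpha\tau,\qquad \kappa=\tau\arctan\delta,\qquad D=C/K_3\ge1,$$

where $K_3\ge1$ is an absolute constant chosen below.

Use five responses $a_+,a_-,b_+,b_-,o$. For signs $j,j'$, set $A(a_j,b_{j'})=jj'/2$. Set $A(y,o)=\tau\log D$ for $y\ne o$. Complete $A$ by skew-symmetry, with all remaining entries zero. For complex $z$, define

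$$\pi_z(a_j)=\frac{1+j\delta z}4,\qquad \pi_z(b_j)=\kappa(1+jz),\qquad \pi_z(o)=\frac12-2\kappa.$$

These entries sum to one. Direct substitution shows that $\pi_ze^{-\beta A\pi_z}$ is a constant multiple of the vector $\omega_z$ given by

$$\omega_z(a_j)=\frac{1+j\delta z}4e^{-jz\arctan\delta},\qquad \omega_z(b_j)=\kappa(1+jz)e^{j\alpha z},\qquad \omega_z(o)=D\Big(\frac12-2\kappa\Big).$$

Put $\mu_z=\omega_z/\langle\omega_z,1\rangle$. For real $z\in[-\frac12,\frac12]$, this is a full-support reference policy with equilibrium $\pi_z$. Its coverage is at most $KD$, which is at most $C$ for a suitable $K_3$.

On the disc $|z|\le2$, Taylor expansion and $\kappa\le K\tau^2$ give $\|\omega_z-\omega_0\|_1\le K\tau^2$. The vector $\omega_0$ is positive and has mass at least $D/4$. Thus $\mu_z$ is holomorphic near the disc, and

$$\|\mu_z\|_1\le1+K\tau^2/C.$$

At $z=i$, we have $\omega_i(a_j)=\frac14\sqrt{1+\delta^2}$ and $\omega_i(b_j)=-\sqrt2\,\kappa$. So $\mu_i$ is real, whereas $\operatorname{Im}\pi_i(a_+)=\alpha\tau$.

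The probability that the sampler returns $a_+$ is a polynomial

$$p(\mu)=\sum_{y_1,\dots,y_N}\phi(y_1,\dots,y_N)\prod_{j\le N}\mu(y_j),\qquad 0\le\phi\le1.$$

Consequently, the holomorphic function $G(z)=p(\mu_z)-\pi_z(a_+)$ satisfies

$$|G|\le\varepsilon\ \text{ on }[-\tfrac12,\tfrac12],\qquad |G|\le H:=2e^{KN\tau^2/C}\ \text{ on the disc},\qquad |G(i)|\ge\alpha\tau .$$

Let $\gamma\in(0,1)$ be the harmonic measure, seen from $i$, of the segment $[-\frac12,\frac12]$ in the disc slit along that segment. It is an absolute constant. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|G(i)|\le\varepsilon^\gamma H^{1-\gamma}$. Since $\alpha>2$,

$$\gamma\log(1/\varepsilon)\le\log(1/\tau)+KN\tau^2/C.$$

Taking $K_2\ge2/\gamma$ proves the theorem. □
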